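\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bW{{\bf W}}
\def\bP{{\bf P}}
\def\bb{{\bf b}}
\def\cN{{\cal N}}
\def\cF{{\cal F}}
\def\cQ{{\cal Q}}
\def\eps{\varepsilon}
\def\vol{{\rm vol}\,}

\begin{document}
\title{\bf Sharp Complexity Bounds for the Limits of Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Zhang proved that a ReLU network of fixed width $m$ converges as its depth $n$ tends to infinity if the deviations of its layers from the identity are summable. We determine how complex the limit can be. For input dimension $d$ and $3\le m\le d+1$, the limits with bounded total deviation have metric entropy $\eps^{-(1-2^{1-m})}$, up to a logarithmic factor. The upper bound holds for every $d$. We also construct a limit of width $d+1$ to which no network satisfying the summability condition, of any fixed width, converges faster than $n^{-1-1/(2^d-1)}$, again up to a logarithmic factor. For $d\ge2$, every smaller exponent is attained, for all limits of that width, by networks of fixed width with $O(\log n)$-bit parameters. The exponent comes from a sharp result in convex geometry: a maximum of affine functions of $k$ variables whose gradients lie on a path of bounded length is approximated within $\eps$ by $O(\eps^{-(1-2^{-k})})$ of these functions.
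\end{abstract}

\section{Introduction}

Deep networks are often designed so that each layer changes its input only slightly. Xu and Zhang \cite{XZ} gave this practice a convergence theory. They proved that a ReLU network of width $m$ on $[0,1]^d$ converges pointwise as layers are added, provided that its weight matrices and bias vectors satisfy
\begin{equation}\label{summable}
\sum_{n=2}^\infty\bigl(\|\bW_n-I\|+\|\bb_n\|\bigr)<+\infty .
\end{equation}
They later treated convolutional networks \cite{XZconv} and uniform convergence for Lipschitz activation functions \cite{XZunif}. Huang and Zhang \cite{HZ} treated residual networks. These papers give conditions under which a limit exists, and estimate the error through the tail of the given parameter sequence.

The size of a class of functions, and with it the best rate at which the class can be encoded, is measured by its metric entropy. Siegel and Xu \cite{SX} found sharp entropy bounds for variation spaces of shallow networks, and Nakhleh and Nowak \cite{NN} studied deep variation spaces. Ou and B\"olcskei \cite{OB} obtained tight bounds for ReLU networks of given finite depth. Marion \cite{Marion} obtained depth-independent upper bounds for neural differential equations and for residual networks whose weights vary in a Lipschitz manner with the layer. These results concern other classes and do not determine the entropy of the limits produced by \eqref{summable}.

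In this paper we ask how far the convergence theorem of \cite{XZ} can be improved to a statement about rates. A given network may converge arbitrarily slowly, since identity layers can be inserted into it. The question is therefore how well its limit can be approximated by a better chosen network. Merging the layers into $n$ groups, as in Euler's method, suggests the rate $1/n$ and the entropy $1/\eps$. The true exponents are different, and they depend on the width. Let $\cF_{d,m}(V)$ be the class of limits for which the sum \eqref{summable} is at most $V$, with a normalized first layer. We prove that, for $3\le m\le d+1$, its entropy in the uniform norm satisfies
\begin{equation}\label{main}
c\,\eps^{-(1-2^{1-m})}\le H\bigl(\eps,\cF_{d,m}(V)\bigr)\le C\,\eps^{-(1-2^{1-m})}\log^7(1/\eps).
\end{equation}
The exponents are $3/4$, $7/8$, $15/16,\dots$ for $m=3,4,5,\dots$. The best exponent of approximation by networks of depth $n$, fixed width and $O(\log n)$-bit parameters is the reciprocal, $1+1/(2^{m-1}-1)$. A single limit shows that no network satisfying \eqref{summable} can do better. The range of $m$ includes $d+1$, the least width at which ReLU networks approximate all continuous scalar functions \cite{HS}.

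There are two new ingredients. The first is a sharp approximation theorem for maxima of affine functions whose gradients lie on a path of bounded length. A general Lipschitz convex function of $k$ variables needs about $\eps^{-k/2}$ affine pieces, by the work of Dudley \cite{Dudley} and of Bronshtein and Ivanov \cite{BI}. Along a path the exponent falls to $1-2^{-k}$. The second ingredient transfers this theorem to arbitrary networks, in which all neurons may be deactivated and may feed back into one another.

Several tools are borrowed. Pairing a cap of a convex set with a polar region follows the work of Arya, da Fonseca and Mount \cite{AFM} on polytope approximation, and we combine it with Minty's parametrization of monotone sets \cite{Minty}. We write the network by Lindley's formula from queueing theory \cite{Lindley}, and compress it by the multilevel Monte Carlo method of Heinrich \cite{Heinrich} and Giles \cite{Giles}. Hanin \cite{Hanin} computed maxima of affine functions at width $d+1$. Deriving approximation lower bounds by counting bits is standard; see \cite{EPGB}.

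Section 2 defines the class of limits and records a formula for the hidden layers. Section 3 contains the geometric theorem and the example showing that it is sharp. In Section 4 we compress an arbitrary network satisfying \eqref{summable}. Section 5 proves \eqref{main} and the lower bound on the rate of convergence.

\section{Deep ReLU Networks and Their Limits}

This section fixes the notation and collects some elementary estimates.

We write $\|\cdot\|$ for the maximum norm of a vector and for the induced matrix norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the uniform norm of a function. The function $\sigma(t):=\max(t,0)$, as well as maxima and minima, act on vectors componentwise. Given $\bW_1\in\bR^{m\times d}$, $\bW_n\in\bR^{m\times m}$ for $n\ge2$, and $\bb_n\in\bR^m$, put
$$
\cN_1(x):=\sigma(\bW_1x+\bb_1),\qquad \cN_n(x):=\sigma(\bW_n\cN_{n-1}(x)+\bb_n),\qquad x\in[0,1]^d .
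$$

\begin{definition}{\bf (The class of limits)}
For $V>0$, the class $\cF_{d,m}(V)$ consists of the functions $\lim_{n\to\infty}\cN_n$ for which $\|\bW_1\|+\|\bb_1\|\le1$ and the sum \eqref{summable} is at most $V$.
\end{definition}

Since $\sigma$ is positively homogeneous, every limit obtained under \eqref{summable} is a multiple of a member of such a class.

\begin{definition}{\bf (Metric entropy)}
The entropy $H(\eps,\cF)$ is the binary logarithm of the least number of closed uniform balls of radius $\eps$ that cover $\cF$.
\end{definition}

A finite network may end with an affine output layer. We fix a binary encoding of finite ReLU networks with dyadic rational parameters, in which a network of depth $n$ and width $w$ with $l$-bit parameters takes $O(nw^2l)$ bits. Throughout,
$$
\alpha_k:=1-2^{-k}.
$$
Unless stated otherwise, the positive constants $c,C$ depend only on the dimensions and on the bounds $V$ and $M$ in the statement concerned.

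\begin{definition}{\bf (Chains)}
A chain is a finite sequence of layers
$$
X_0=x\in[0,\infty)^m,\qquad X_{r+1}=\sigma(X_r+\bP_rX_r+\bb_r),\quad 0\le r<N .
$$
We put $w_r:=\|\bP_r\|+\|\bb_r\|$, call $t_r:=\sum_{s<r}w_s$ the time of the index $r$, and call $t_N$ the length of the chain. We also put
$$
U_r:=x+\sum_{s<r}(\bP_sX_s+\bb_s),\qquad L_r:=-\min\Bigl(0,\min_{s\le r}U_s\Bigr).
$$
\end{definition}

Layers with $w_r=0$ act as the identity and are deleted. We write $X_{r,i}$ for the $i$-th component of $X_r$.

\begin{lemma}\label{basic}
For every chain,
\begin{equation}\label{lindley}
X_r=U_r+L_r .
\end{equation}
In particular, $X_{r,i}=0$ whenever $L_{r,i}>L_{r-1,i}$. Moreover, $1+\|X_r\|\le e^{t_r}(1+\|x\|)$, and $x\mapsto X_r$ is $e^{t_r}$-Lipschitz. If $t_N\le V$ and $x\in[0,M]^m$, then $x\mapsto U_r$ is $C$-Lipschitz, and each of $X$, $U$, $L$ changes by at most $C|t_r-t_s|$ between the indices $r$ and $s$.
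\end{lemma}
\begin{proof}
Formula \eqref{lindley} holds for $r=0$. If it holds for $r$, then
$$
X_{r+1}=\max(U_{r+1}+L_r,0)=U_{r+1}+\max(L_r,-U_{r+1})=U_{r+1}+L_{r+1}.
$$
The $r$-th layer is $(1+w_r)$-Lipschitz. Both $\|X_{r+1}-X_r\|$ and $\|U_{r+1}-U_r\|$ are at most $w_r(1+\|X_r\|)$. The remaining claims follow by multiplying and summing these estimates.
\end{proof}

It follows from the lemma that convergence under \eqref{summable} is uniform.

\section{Maxima of Affine Functions along a Path}

Formula \eqref{lindley} expresses the effect of ReLU through running minima. In this section we study the simplest case, an extremum of affine functions, and find how many of the functions are needed to approximate it.

For an ellipsoid $E$ centered at the origin, let $E^\circ:=\{v:\langle v,x\rangle\le1\mbox{ for all }x\in E\}$. This ellipsoid has the same axes as $E$ and reciprocal semiaxes. We use John's theorem \cite{John}: for every convex body $K\subset\bR^k$ there are such an ellipsoid $E$ and a point $z$ with $z+E\subseteq K\subseteq z+kE$.

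\begin{lemma}\label{separation}
Let $\Omega\subset\bR^k$ be a convex body and let $\delta>0$. Let $\ell_0,\dots,\ell_N$ be affine functions with gradients $a_0,\dots,a_N$, and let $f:=\max_s\ell_s$. There are a set $T$ of indices and ellipsoids $z_s+E_s\subseteq\Omega$, $s\in T$, with centers $z_s$, such that
\begin{equation}\label{greedy}
\max_{s\in T}\ell_s\ge f-28(k+1)\delta\quad\mbox{on }\Omega
\end{equation}
and the following holds. With $F_s:=\frac{\delta}{2k}E_s^\circ$, for distinct $s,t\in T$ we have
\begin{equation}\label{monotone}
\langle x-x',a-a'\rangle>0
\end{equation}
whenever $x\in z_s+\frac12E_s$, $a\in a_s+\frac12F_s$, $x'\in z_t+\frac12E_t$ and $a'\in a_t+\frac12F_t$.
\end{lemma}
\begin{proof}
Start with $T=\emptyset$. As long as \eqref{greedy} fails, take a point at which it fails, add to $T$ an index $s$ that attains the maximum $f$ there, and call the point $y_s$. The process ends after finitely many steps. For $s\in T$, apply John's theorem to
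$$
K_s:=\{x\in\Omega:f(x)-\ell_s(x)\le\delta\}
$$
to obtain $z_s+E_s\subseteq K_s\subseteq z_s+kE_s$. Define
$$
G(x,a):=f(x)-\langle a,x\rangle+\max_{y\in\Omega}\bigl(\langle a,y\rangle-f(y)\bigr)\ge0,\qquad x\in\Omega,\ a\in\bR^k .
$$
For $s\in T$ we have $G(\cdot,a_s)=f-\ell_s$.

Let $v\in F_s$. Then $|\langle v,y-y_s\rangle|\le\delta$ for $y\in K_s$. If $y\in\Omega\setminus K_s$ and $\lambda:=(f-\ell_s)(y)/\delta$, convexity gives $y_s+(y-y_s)/\lambda\in K_s$, and so $\langle v,y-y_s\rangle\le(f-\ell_s)(y)$. Hence
\begin{equation}\label{gap1}
G(y_s,a_s+v)=\max_{y\in\Omega}\bigl(\langle v,y-y_s\rangle-(f-\ell_s)(y)\bigr)\le\delta .
\end{equation}
For $x\in K_s$ it follows that
\begin{equation}\label{gap2}
G(x,a_s+v)=G(y_s,a_s+v)+(f-\ell_s)(x)-\langle v,x-y_s\rangle\le3\delta .
\end{equation}

Suppose that \eqref{monotone} fails. By symmetry we may assume that $s$ was chosen after $t$. The identity
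$$
G(x,a')+G(x',a)=G(x,a)+G(x',a')+\langle x-x',a-a'\rangle
$$
and \eqref{gap2} give $G(x,a')\le6\delta$. The function $\phi:=G(x,\cdot)-G(y_t,\cdot)$ is affine, and by \eqref{gap1} it is at least $-\delta$ on $a_t+F_t$. Therefore
$$
(f-\ell_t)(x)=\phi(a_t)=2\phi(a')-\phi(2a'-a_t)\le13\delta .
$$
The affine function $\psi:=\ell_s-\ell_t$ is thus at most $13\delta$ at $x$, and it is at least $-\delta$ on $K_s$. Consequently $\psi(z_s)=2\psi(x)-\psi(2x-z_s)\le27\delta$, and the linear part of $\psi$ is at most $28\delta$ in absolute value on $E_s$. Since $y_s\in z_s+kE_s$, we get $\psi(y_s)\le27\delta+28k\delta$. This contradicts the choice of $y_s$.
\end{proof}

We now count the selected indices by comparing volumes. The comparison depends on the shape of $E_s$.

\begin{theorem}\label{path}
Let $\Omega\subseteq[-M,M]^k$ be a convex body and let $0<\delta\le1$. Let $\ell_0,\dots,\ell_N$ be affine functions whose gradients satisfy $\sum_s|a_{s+1}-a_s|\le\rho$. There is a set $T$ of indices such that
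$$
\max_{s\in T}\ell_s\ge\max_s\ell_s-\delta\ \mbox{ on }\Omega,\qquad \#T\le C\bigl(\rho+\sqrt\delta+\vol\Omega\bigr)\,\delta^{-\alpha_k}.
$$
\end{theorem}
\begin{proof}
It suffices to bound the size of the set $T$ of Lemma \ref{separation}, and then to replace $\delta$ by $\delta/(28(k+1))$. Put $\nu:=\delta^{-2^{-k}}$, so that $\delta\nu=\delta^{\alpha_k}$. Let $e_1\ge\dots\ge e_k$ be the semiaxes of $E_s$. The \emph{type} of $s$ is the largest $j\in\{0,\dots,k\}$ such that $e_i\ge\nu^{-2^{i-1}}$ for all $1\le i\le j$. An index of type $j$ satisfies
\begin{equation}\label{axes}
e_1\cdots e_j\ge\nu^{1-2^j},\qquad e_i<\nu^{-2^j}\ \mbox{ for }i>j .
\end{equation}

By \eqref{monotone}, the sets $z_s+\frac12E_s\subseteq\Omega$ are disjoint. Those of type $k$ have volume at least $c\nu^{1-2^k}=c\delta^{\alpha_k}$. So at most $C\delta^{-\alpha_k}\vol\Omega$ indices have type $k$.

Fix $j<k$ and put $R:=\delta\nu^{2^j}\le\sqrt\delta$. The sets
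$$
z_s+R^{-1}a_s+\tfrac12\bigl(E_s+R^{-1}F_s\bigr),\qquad s\in T,
$$
are also disjoint, because $x+a/R=x'+a'/R$ implies $\langle x-x',a-a'\rangle\le0$. Let $s$ have type $j$. By \eqref{axes}, the last $k-j$ semiaxes of $R^{-1}F_s$ are at least $1/(2k)$. The set with index $s$ therefore contains the orthogonal product of an ellipsoid with semiaxes $e_1/2,\dots,e_j/2$ and a ball of dimension $k-j$ and radius $1/(4k)$, centered at $z_s+a_s/R$. This product has volume at least $c\nu^{1-2^j}$ and lies within distance $C$ of $a_s/R$.

The points $a_s/R$ lie on a path of length at most $\rho/R$. Its $C$-neighborhood has volume at most $C(1+\rho/R)\le C(\sqrt\delta+\rho)/R$. Hence the number of indices of type $j$ is at most
$$
C(\sqrt\delta+\rho)\,\nu^{2^j-1}/R=C(\sqrt\delta+\rho)\,\delta^{-\alpha_k}.
$$
Summing over the types proves the theorem.
\end{proof}

Applied to support functions on the facets of a cube, the theorem shows that the convex hull of a curve of length one in $\bR^{k+1}$ is within Hausdorff distance $\delta$ of a polytope with $O(\delta^{-\alpha_k})$ vertices.

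The next example shows that the exponent in Theorem \ref{path} cannot be lowered. It uses a grid in which the number of points is squared from each coordinate to the next. For $\ell(x)=\sum_ia_ix_i+b$ we write $\|\ell\|_*:=\sum_i|a_i|+|b|$.

\begin{proposition}\label{example}
Let $\nu\ge2$ be an integer, $\mu:=\nu^{2^k-1}$ and $\delta:=(6k\nu^{2^k})^{-1}$. There are affine functions $\ell_0,\dots,\ell_\mu$ on $\bR^k$ such that
$$
\ell_0=\ell_\mu=0,\qquad \sum_{s<\mu}\|\ell_{s+1}-\ell_s\|_*\le1,\qquad \ell_s(x)\le|x|^2/6\ \mbox{ on }\bR^k,
$$
and the $2^{\mu-1}$ functions
$$
f_S:=\max_{s\in S}\ell_s,\qquad 0\in S\subseteq\{0,\dots,\mu-1\},
$$
are at mutual uniform distance at least $\delta$ on $[0,1]^k$.
\end{proposition}
\begin{proof}
Put $n_i:=\nu^{2^{i-1}}$ and $q(x):=\delta\sum_in_i^2x_i^2\le|x|^2/6$. For each of the $\mu$ integer vectors $u$ with $0\le u_i<n_i$, let
$$
\ell_u(x):=\delta\sum_{i=1}^k(2n_iu_ix_i-u_i^2)=q(x)-\delta\sum_{i=1}^k(n_ix_i-u_i)^2 .
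$$
At the point $(u_i/n_i)_{i\le k}$ this function equals $q$, while all the others are at most $q-\delta$. This gives the separation.

List the vectors lexicographically, with $u_1$ changing fastest, and return to $0$ at the end. The digit $u_i$ rises from $0$ to $n_i-1$ and drops back to $0$ exactly $n_{i+1}\cdots n_k$ times. Each such cycle contributes at most $6\delta n_i^2$ to the sum of the increments. Since $n_i^2n_{i+1}\cdots n_k=\nu^{2^k}$ for every $i$, the sum is at most $6k\delta\nu^{2^k}=1$.
\end{proof}

Such maxima are limits of networks satisfying \eqref{summable}.

\begin{lemma}\label{realize}
Let $k\le\min(d,m-1)$. Let $\ell_1=0,\ell_2,\dots$ be affine functions of $x_1,\dots,x_k$ with $\|\ell_n\|_*\to0$ and $\sum_n\|\ell_{n+1}-\ell_n\|_*\le V$. Then $\sup_n\ell_n$ is a component of a member of $\cF_{d,m}(V)$.
\end{lemma}
\begin{proof}
Let $\cN_1(x):=(x_1,\dots,x_k,0,\dots,0)$. The later layers change only neuron $k+1$, by the rule $y_n=\sigma(y_{n-1}+\ell_{n-1}(x)-\ell_n(x))$. Then $\|\bW_n-I\|+\|\bb_n\|=\|\ell_n-\ell_{n-1}\|_*$, and induction gives $y_n=\max_{s\le n}\ell_s-\ell_n$.
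\end{proof}

\section{Compression of ReLU Networks}

The networks of Lemma \ref{realize} change a single neuron. In this section we show that general networks of width $m$ can be approximated with the same exponent. Throughout the section, $m\ge3$ and
$$
\alpha:=\alpha_{m-1}\ge3/4 .
$$

We first show that the minima in \eqref{lindley} are almost attained on a small set of layers that does not depend on the input. If only one neuron is deactivated during a period, the minimum reduces to an extremum of affine functions of $m-1$ variables. If a second neuron is deactivated, the state lies in a thin slab, and the volume term in Theorem \ref{path} pays for passing to shorter periods.

\begin{lemma}\label{minima}
Let $0<\delta\le h\le1/12$ and consider a chain of length less than $h$. There is a set $T$ of indices with
$$
\#T\le C(h/\delta)^\alpha\log(2/\delta)
$$
such that, for every input in $[0,M]^m$ and every $i$ with $\min_rU_{r,i}<0$,
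$$
\min_{s\in T}U_{s,i}\le\min_rU_{r,i}+\delta .
$$
\end{lemma}
\begin{proof}
It suffices to treat one $i$ and to obtain the error $C\delta$. Let $l^*\ge0$ be the least integer with $2^{-l^*}h\le\sqrt\delta$. For $0\le l\le l^*$, divide $[0,h)$ into half-open intervals of length $\rho:=2^{-l}h$. The indices whose times lie in one such interval form a \emph{window} of level $l$.

We first construct $T$. Consider a nonempty window with first index $r_0$. For $s$ in the window, let $\Psi_s$ be the composition of the affine maps $y\mapsto y+\bP_ry+\bb_r$, $r_0\le r<s$, and let $A_s$ be its linear part. Since $\rho\le1/12$, these matrices are invertible and
\begin{equation}\label{near}
\|A_sA_r^{-1}-I\|\le2\rho\quad\mbox{for all $r,s$ in the window}.
\end{equation}
Let $y'\in\bR^{m-1}$ denote $y$ without its $i$-th component, and write
$$
(\Psi_s(y))_i=\kappa_s\bigl(y_i-\ell_s(y')\bigr),\qquad \kappa_s:=(A_s)_{ii}\in[1/2,2].
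$$
The functions $\ell_s$ are affine and do not depend on the input. Their gradients lie on a path of length at most $C\rho$, because $\|A_{s+1}-A_s\|\le2w_s$.

Let $\Omega:=[-C_1,C_1]^{m-1}$, where $C_1$ is a sufficiently large constant. At level $0$, apply Theorem \ref{path} on $\Omega$ to the functions $\ell_s/h$, with tolerance $\delta/h$. This selects at most $C(h/\delta)^\alpha$ indices. In each window of level $l\ge1$, apply the theorem to the functions $\ell_s$, with tolerance $\delta$, on each of the slabs
$$
\Omega_j:=\{y'\in\Omega:|y_j|\le C_1\rho\},\qquad j\ne i .
$$
Here $\rho>\sqrt\delta/2$, so this selects at most $C\rho\delta^{-\alpha}$ indices per window, and at most $Ch\delta^{-\alpha}\le C(h/\delta)^\alpha$ per level. The set $T$ of all selected indices has the stated size.

Now fix an input, and let $n$ satisfy $U_{n,i}=\min_rU_{r,i}<0$. By \eqref{lindley}, $X_{n,i}=0$, $L_{s,i}=L_{n,i}$ for $s\ge n$, and
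\begin{equation}\label{excess}
U_{s,i}-U_{n,i}=X_{s,i}+L_{n,i}-L_{s,i}\quad\mbox{for all }s.
\end{equation}
Call a window \emph{clean} if $L_{r,j}$ is constant on it for every $j\ne i$. Descend through the windows containing $n$. Stop at the first clean one, or at level $l^*$ if none is clean. We work in this window and put $Y:=\Psi_n^{-1}(X_n)$.

We have $\|Y-X_n\|\le C\rho$, so $Y'\in\Omega$. If the level is positive, the parent window is not clean. Then $X_{r,j}=0$ for some $j\ne i$ and some $r$ with $|t_r-t_n|\le2\rho$, and Lemma \ref{basic} gives $Y'\in\Omega_j$. Also $\ell_n(Y')=Y_i$, since $X_{n,i}=0$. In either case the window therefore contains an index $s\in T$ with $\ell_s(Y')\ge Y_i-\delta$, so that
\begin{equation}\label{upper}
(\Psi_s(Y))_i\le2\delta .
\end{equation}

Put $\Delta_r:=L_r-L_{r-1}\ge0$. By \eqref{lindley}, $\Psi_r^{-1}(X_r)=\Psi_{r-1}^{-1}(X_{r-1})+A_r^{-1}\Delta_r$. Hence
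$$
\Psi_s(Y)=X_s+\sum_{s<r\le n}A_sA_r^{-1}\Delta_r-\sum_{n<r\le s}A_sA_r^{-1}\Delta_r ,
$$
where at least one of the sums is empty. Consider the $i$-th component. The terms containing $\Delta_{r,j}$ with $j\ne i$ vanish if the window is clean. Otherwise the level is $l^*$, and by \eqref{near} and Lemma \ref{basic} their total size is at most $C\rho^2\le C\delta$. The numbers $\Delta_{r,i}$ vanish for $r>n$, and their coefficients in the first sum are at least $1/2$. Using \eqref{excess}, we obtain
$$
(\Psi_s(Y))_i\ge\tfrac12(U_{s,i}-U_{n,i})-C\delta .
$$
Together with \eqref{upper}, this gives $U_{s,i}\le U_{n,i}+C\delta$.
\end{proof}

The lemma does not yet compress the chain, because $U_s$ depends on the states at all earlier layers. We estimate this dependence by sampling many states with low accuracy and few states with high accuracy. We use Hoeffding's inequality \cite{Hoeffding}: a sum of at most $n$ independent random variables with values in $[-a,a]$ differs from its mean by more than $\lambda a\sqrt n$ with probability at most $2e^{-\lambda^2/2}$.

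\begin{proposition}\label{short}
Let $J\ge1$ be an integer, let $\beta\ge2$ be a power of two, and put
$$
\Lambda:=\beta^{3J},\qquad \eta:=\beta\Lambda^{-1}\log\Lambda,\qquad D:=1/(12J).
$$
For every chain of length less than $D$, the map $x\mapsto X_N$ is within $C\eta$ on $[0,M]^m$ of a ReLU network with nonnegative outputs, width at most $CJ$ and depth at most $C\Lambda^\alpha\log\Lambda$. The parameters of this network are multiples of $\Lambda^{-2}$ and are bounded by $C$.
\end{proposition}
\begin{proof}
For $\theta\in[0,D)$ let $r(\theta)$ be the last index with $t_r\le\theta$. Put $p(\theta):=\bP_{r(\theta)}/w_{r(\theta)}$ if $r(\theta)<N$, and $p(\theta):=0$ otherwise. Then $\|p(\theta)\|\le1$ and
\begin{equation}\label{integral}
U_n=x+\sum_{s<n}\bb_s+\int_0^{t_n}p(\theta)X_{r(\theta)}\,d\theta .
\end{equation}
For $0\le j\le J$ let
$$
n_j:=\beta^{2J-2j},\qquad h_j:=D/n_j,\qquad \delta_j:=D\beta^{-2J-j}.
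$$
Thus $h_j/\delta_j=\beta^{3j}$, $\delta_J=D/\Lambda$ and $\sqrt{n_j}\,h_j\delta_j=D^2/\Lambda$. The $n_j$ half-open intervals of length $h_j$ that partition $[0,D)$ are the \emph{cells} of level $j$.

\medskip\noindent\emph{Step 1: approximate states.}
We define maps $\Gamma_j(\theta;u)$ on sequences $u=(u_r)$ in $\bR^m$. For each cell of level $0$, take the first index whose time lies in it, if there is one. Let $T_0$ be the set of these indices. If $g$ is the last element of $T_0$ with $g\le r(\theta)$, put
$$
\Gamma_0(\theta;u):=u_g-\min\Bigl(0,\min_{s\in T_0,\,s\le g}u_s\Bigr).
$$

For $j\ge1$, the cells of level $j$ cut $[0,\theta]$ into \emph{pieces}, all but the last of which are whole cells. The indices with times in a piece, if there are any, form a chain of length less than $h_j$ with bounded inputs. Attach to the piece its first index together with the set given by Lemma \ref{minima} for the tolerance $\delta_j$. We make this choice once for each level and each set of indices. Let $T_j(\theta)$ be the union of the sets attached to the pieces of $[0,\theta]$, and put
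$$
\Gamma_j(\theta;u):=u_{r(\theta)}-\min\Bigl(0,\min_{s\in T_j(\theta)}u_s\Bigr).
$$
Each $\Gamma_j(\theta;\cdot)$ is $2$-Lipschitz in the maximum norm. We claim that, for all inputs,
\begin{equation}\label{levels}
\|\Gamma_j(\theta;U)-X_{r(\theta)}\|\le C\delta_j,\qquad 0\le j\le J .
\end{equation}

For $j=0$ this follows from Lemma \ref{basic}, since $h_0=\delta_0$. Let $j\ge1$ and fix a component $i$. There is no error if $U_{s,i}\ge0$ for all $s\le r(\theta)$. Otherwise, take the first index at which $\min_{s\le r(\theta)}U_{s,i}$ is attained, and let $r_0$ be the first index of its piece. If the two indices coincide, there is again no error. If not, consider the chain of that piece, with input $X_{r_0}$. Its sums are $U_s+L_{r_0}$, and their $i$-th component has a negative minimum. Lemma \ref{minima} then gives \eqref{levels}.

\medskip\noindent\emph{Step 2: sampling.}
For $1\le j\le J$, choose a uniformly distributed point $\theta_{j,l}$ in each cell of level $j$, all independently. Put $\xi_j(\theta;u):=p(\theta)(\Gamma_j-\Gamma_{j-1})(\theta;u)$ and
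$$
\cQ_n(u):=x+\sum_{s<n}\bb_s+\int_0^{t_n}p(\theta)\Gamma_0(\theta;u)\,d\theta+\sum_{j=1}^Jh_j\sum_{l:\,\theta_{j,l}<t_n}\xi_j(\theta_{j,l};u).
$$
By \eqref{levels}, $\|\xi_j(\theta;U)\|\le C\beta\delta_j$. Consider the sampling errors
$$
e_j(t,x):=h_j\sum_{l:\,\theta_{j,l}<t}\xi_j(\theta_{j,l};U)-\int_0^t\xi_j(\theta;U)\,d\theta .
$$
If $t$ is a multiple of $h_j$, each component of $e_j$ is a centered sum of at most $n_j$ independent terms bounded by $C\beta h_j\delta_j$. Apply Hoeffding's inequality for all levels, all such $t$, all components, and all $x$ in a $\Lambda^{-1}$-net of $[0,M]^m$. There are at most $C\Lambda^{m+2}$ cases. So some choice of the samples gives
$$
\|e_j(t,x)\|\le C\beta D^2\Lambda^{-1}\sqrt{\log\Lambda}
$$
in all of them. We fix this choice.

Passing to an arbitrary $t$ adds at most $C\beta h_j\delta_j\le C\beta D^2/\Lambda$. Passing to an arbitrary $x$ adds at most $CD/\Lambda$, because $U$ is $C$-Lipschitz in $x$. Hence $\|e_j\|\le CD\eta$ everywhere. The functions $\xi_j$ telescope, so \eqref{integral} and the case $j=J$ of \eqref{levels} give
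\begin{equation}\label{residual}
\|\cQ_n(U)-U_n\|\le C\eta\quad\mbox{for all $n$ and all inputs}.
\end{equation}

\medskip\noindent\emph{Step 3: a short recursion.}
In each cell of level $j\ge1$ we need at most four pieces. They are the whole cell and the pieces ending at a sample of level $j$, at a sample of level $j+1$, and at $t_N$. The \emph{nodes} are the elements of the sets attached to these pieces, the elements of $T_0$, the indices $r(\theta_{j,l})$, and $N$. Since $3\alpha-2\ge1/4$, their number, counted with multiplicity, is at most
\begin{equation}\label{count}
C\sum_{j=0}^J\beta^{2J-2j}\beta^{3j\alpha}\log\Lambda\le C\Lambda^\alpha\log\Lambda=:K .
\end{equation}
The same bound holds for the number of cells.

We have $\cQ_0(u)=x$. For consecutive nodes $n<n'$,
\begin{equation}\label{increment}
\cQ_{n'}(u)-\cQ_n(u)=\sum_{n\le s<n'}\bb_s+\Bigl(\sum_{n\le s<n'}\bP_s\Bigr)\Gamma_0(t_n;u)+\sum_{j,l:\,r(\theta_{j,l})=n}h_j\,\xi_j(\theta_{j,l};u).
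\end{equation}
Thus $\cQ_{n'}(u)$ depends only on the values of $u$ at nodes before $n'$. Round the entries of the $O(K)$ coefficients $\sum\bb_s$, $\sum\bP_s$ and $h_jp(\theta_{j,l})$ in \eqref{increment} toward zero to multiples of $\Lambda^{-2}$, and call the resulting maps $\widetilde\cQ_n$. They still satisfy \eqref{residual} at the nodes, since $K\Lambda^{-2}\le C\eta$. Their Lipschitz constants in $u$ are at most $2D+4JD\le1/2$.

Define $\widetilde U_n:=\widetilde\cQ_n(\widetilde U)$ recursively over the nodes. The largest error $E$ of $\widetilde U$ at a node satisfies $E\le E/2+C\eta$, so $E\le C\eta$. By \eqref{levels},
$$
\|\sigma(\Gamma_J(t_N;\widetilde U))-X_N\|\le C\eta .
$$

\medskip\noindent\emph{Step 4: the network.}
We evaluate the recursion by letting $\theta$ run from $0$ to $t_N$. We store $\widetilde U$ at the latest node, the part of \eqref{increment} found so far, the current value of $\Gamma_0$, and the minimum that occurs in $\Gamma_0$. For each $j\ge1$ we also store the minimum of $0$ and of $\widetilde U$ over the sets attached to the completed cells of level $j$, and one running minimum for each of the at most four pieces in the current cell. This requires $O(J)$ real numbers.

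Each node, counted with multiplicity, each sample and each end of a cell requires a bounded number of updates. An update is an affine operation with the rounded coefficients, or a minimum $\min(a,b)=a-\sigma(a-b)$. We carry each real number $a$ as the pair $\sigma(a),\sigma(-a)$. Each update then takes a bounded number of ReLU layers of width $O(J)$, with parameters of the stated form. The depth is $O(K)$.
\end{proof}

A general network is compressed by cutting it into short chains.

\begin{theorem}\label{compression}
Let $m\ge3$, $d\ge1$ and $\cN\in\cF_{d,m}(V)$.
\begin{enumerate}
\item For $0<\eps<c$, the function $\cN$ is within $\eps$ of a ReLU network of depth at most $C\eps^{-\alpha}\log^4(1/\eps)$ and width at most $C\log(1/\eps)$, with parameters of at most $C\log(1/\eps)$ bits.
\item Let $0<\gamma<1/\alpha$. For every $n\ge2$, the function $\cN$ is within $Cn^{-\gamma}$ of a ReLU network of depth at most $n$ and width at most $C$, with parameters of at most $C\log n$ bits. Here $C$ also depends on $\gamma$.
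\end{enumerate}
\end{theorem}
\begin{proof}
Let $J,\beta,\Lambda,\eta,D$ be as in Proposition \ref{short}. By uniform convergence we may truncate the network with error at most $\eta$. Starting from the second layer, take alternately the longest possible chain of length less than $D$ and a single layer. Each complete pair has length at least $D$, so there are at most $CJ$ groups.

Replace each short chain by the network of Proposition \ref{short} with $M:=2e^V+1$. Round the parameters of the first layer and of the single layers to multiples of $\Lambda^{-2}$. Each replacement has error at most $C\eta$, and the Lipschitz constants of the original groups have product at most $e^V$. If $J\eta$ is small enough, induction over the groups shows that the approximate states stay in $[0,M]^m$ and that the total error is at most $CJ\eta$. The resulting network has width at most $CJ$ and depth at most $CJ\Lambda^\alpha\log\Lambda$.

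For the first claim take $\beta=2$, and let $J$ be the least integer for which the error bound is at most $\eps$. Then $\Lambda\le C\eps^{-1}\log^2(1/\eps)$. For the second claim fix $J$ with $1-1/(3J)>\alpha\gamma$. The error is at most $C\Lambda^{-1+1/(3J)}\log\Lambda$, and we take the largest $\beta$ for which the depth bound is at most $n$. The zero network covers bounded values of $n$.
\end{proof}

\section{Sharp Bounds for the Limits of ReLU Networks}

We now combine the example of Section 3 with the compression theorem of Section 4.

\begin{theorem}\label{entropy}
Let $m\ge3$, $d\ge1$, $V>0$ and $k:=\min(d,m-1)$. For all sufficiently small $\eps$,
$$
c\,\eps^{-\alpha_k}\le H\bigl(\eps,\cF_{d,m}(V)\bigr)\le C\,\eps^{-\alpha_{m-1}}\log^7(1/\eps).
$$
In particular, \eqref{main} holds for $3\le m\le d+1$.
\end{theorem}
\begin{proof}
The networks in part 1 of Theorem \ref{compression} take at most $C\eps^{-\alpha_{m-1}}\log^7(1/\eps)$ bits. This gives the upper bound.

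Omitting functions from the list in Proposition \ref{example} does not increase the sum of the increments. By Lemma \ref{realize}, each $Vf_S$ is therefore the $(k+1)$-st component of a member of $\cF_{d,m}(V)$. Take the largest $\nu$ for which $V\delta>2\eps$. No ball of radius $\eps$ contains two of these members, so the entropy is at least $\nu^{2^k-1}-1\ge c\eps^{-\alpha_k}$.
\end{proof}

Placing copies of the example at all scales gives a single limit that is hard to approximate at every depth.

\begin{theorem}\label{rate}
Let $1\le k\le d$ and $V>0$. Some member of $\cF_{d,k+1}(V)$ has a component $f$ with the following properties.
\begin{enumerate}
\item If a scalar ReLU network $g$ takes at most $B\ge2$ bits, then
$$
\|f-g\|_\infty\ge c\,B^{-1/\alpha_k}(\log B)^{-4}.
$$
\item Fix any width $m'$ and any $V'>0$. For all large $n$, every network of width $m'$ and depth $n$ with scalar output layer $\bW_o,\bb_o$ and
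$$
\|\bW_1\|+\|\bb_1\|+\|\bW_o\|+\|\bb_o\|+\sum_{i=2}^n\bigl(\|\bW_i-I\|+\|\bb_i\|\bigr)\le V'
$$
satisfies
$$
\|f-\bW_o\cN_n-\bb_o\|_\infty\ge c'\,n^{-1-1/(2^k-1)}(\log n)^{-6}.
$$
Here $c'>0$ and the threshold for $n$ depend only on $d$, $V$, $m'$ and $V'$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $f$ will depend only on $x_1,\dots,x_k$, and we set the other variables to zero. For $r\ge2$ put
$$
z_r:=(1/r,0,\dots,0),\quad \rho_r:=\frac1{6kr^2},\quad Q_r:=z_r+\rho_r[0,1]^k,\quad \tau_r(x):=|x|^2-|x-z_r|^2 .
$$
Then $Q_r\subseteq[0,1]^k$ and $\tau_r$ is affine. Let $\ell_s^{(r)}$, $\mu_r$ and $\delta_r$ be given by Proposition \ref{example} with $\nu=2^r$. For a set $S_r\ni0$ to be chosen, the $r$-th family consists of the affine functions
$$
\tau_r(x)+\rho_r^2\,\ell_s^{(r)}\bigl((x-z_r)/\rho_r\bigr),\qquad s\in S_r .
$$
List the zero function and then the families in order, beginning and ending the $r$-th family with $\tau_r$. The increments within that family have total $\|\cdot\|_*$-norm at most $2\rho_r$. Also $\sum_r\|\tau_{r+1}-\tau_r\|_*<\infty$, and the listed functions tend to zero. By Lemma \ref{realize}, there is a $\kappa>0$, independent of the sets $S_r$, such that $\kappa$ times the supremum of the list is a component $f$ of a member of $\cF_{d,k+1}(V)$.

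Let $x\in Q_r$ and $t\ne r$. Since $|z_t-z_r|\ge3k\rho_r$, we have $|x-z_t|\ge2|x-z_r|$. Every member of the $t$-th family is therefore at most $|x|^2-\frac56|x-z_t|^2\le\tau_r(x)$ at $x$. Also $\tau_r(x)\ge0$. Hence
$$
f(x)=\kappa\tau_r(x)+\kappa\rho_r^2f_{S_r}\bigl((x-z_r)/\rho_r\bigr),\qquad x\in Q_r .
$$
The $2^{\mu_r-1}$ choices of $S_r$ give functions on $Q_r$ at mutual distance at least $\kappa\rho_r^2\delta_r$. Fewer than $2^{\mu_r-1}$ networks take at most $\mu_r-2$ bits. We can thus choose $S_r$ so that the distance on $Q_r$ from $f$ to each of these networks is at least
$$
\tfrac12\kappa\rho_r^2\delta_r=c\,r^{-4}\mu_r^{-1/\alpha_k}.
$$
Given $B$, take the least $r\ge2$ with $\mu_r-2\ge B$. Then $\mu_r\le CB$ and $r\le C\log B$, which proves the first claim.

For the second claim, round every parameter to a multiple of $2^{-\lceil4\log_2n\rceil}$. The total deviation from the identity stays bounded, so by Lemma \ref{basic} the output changes by $O(n^{-3})$. The rounded network takes $O(n\log n)$ bits. Since $1/\alpha_k=1+1/(2^k-1)\le2$, the first claim gives the result.
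\end{proof}

Part 2 applies in particular to the truncations of any infinite network satisfying \eqref{summable}. Taking $k=d$, we see that the convergence theorem of Xu and Zhang cannot be strengthened to a uniform rate $n^{-\gamma}$ with $\gamma>1+1/(2^d-1)$. This remains so if the network is replaced by a wider one and its parameters are chosen afresh at each depth within a fixed budget. For $3\le m\le d+1$, Theorems \ref{compression} and \ref{rate} together identify
$$
1+\frac1{2^{m-1}-1}
$$
as the supremum of the exponents $\gamma$ for which all limits of width $m$ can be approximated within $O(n^{-\gamma})$ by networks of depth $n$, fixed width and $O(\log n)$-bit parameters.

Some cases are not settled here. For $m>d+1$ the two exponents in Theorem \ref{entropy} differ. For $m=2$ the sum in \eqref{count} is dominated by its first term, and our arguments only place the entropy exponent between $1/2$ and $2/3$. We have not optimized the logarithmic factors. Finally, the networks of Theorem \ref{compression} are wider than the original ones and need not have bounded total deviation. We do not know whether the same rate can be reached at width $m$ with bounded total deviation.

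{\small
\begin{thebibliography}{99}

\bibitem{AFM} S. Arya, G. D. da Fonseca and D. M. Mount, Polytope approximation and the Mahler volume, \emph{Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms}, 2012, 29--42.

\bibitem{BI} E. M. Bronshtein and L. D. Ivanov, The approximation of convex sets by polyhedra, \emph{Siberian Math. J.} \textbf{16} (1975), 852--853.

\bibitem{Dudley} R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, \emph{J. Approx. Theory} \textbf{10} (1974), 227--236.

\bibitem{EPGB} D. Elbr\"achter, D. Perekrestenko, P. Grohs and H. B\"olcskei, Deep neural network approximation theory, \emph{IEEE Trans. Inform. Theory} \textbf{67} (2021), 2581--2623.

\bibitem{Giles} M. B. Giles, Multilevel Monte Carlo path simulation, \emph{Oper. Res.} \textbf{56} (2008), 607--617.

\bibitem{Hanin} B. Hanin, Universal function approximation by deep neural nets with bounded width and ReLU activations, \emph{Mathematics} \textbf{7} (2019), 992.

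\bibitem{HS} B. Hanin and M. Sellke, Approximating continuous functions by ReLU nets of minimal width, arXiv:1710.11278.

\bibitem{Heinrich} S. Heinrich, Monte Carlo complexity of global solution of integral equations, \emph{J. Complexity} \textbf{14} (1998), 151--175.

\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} \textbf{58} (1963), 13--30.

\bibitem{HZ} W. Huang and H. Zhang, Convergence analysis of deep residual networks, arXiv:2205.06571.

\bibitem{John} F. John, Extremum problems with inequalities as subsidiary conditions, in \emph{Studies and Essays Presented to R. Courant}, Interscience, New York, 1948, 187--204.

\bibitem{Lindley} D. V. Lindley, The theory of queues with a single server, \emph{Proc. Cambridge Philos. Soc.} \textbf{48} (1952), 277--289.

\bibitem{Marion} P. Marion, Generalization bounds for neural ordinary differential equations and deep residual networks, arXiv:2305.06648.

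\bibitem{Minty} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} \textbf{29} (1962), 341--346.

\bibitem{NN} J. Nakhleh and R. D. Nowak, Deep neural variation spaces: a unifying perspective on depth and complexity, arXiv:2607.05546.

\bibitem{OB} W. Ou and H. B\"olcskei, Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression, arXiv:2410.06378.

\bibitem{SX} J. W. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, arXiv:2101.12365.

\bibitem{XZ} Y. Xu and H. Zhang, Convergence of deep ReLU networks, arXiv:2107.12530.

\bibitem{XZconv} Y. Xu and H. Zhang, Convergence of deep convolutional neural networks, arXiv:2109.13542.

\bibitem{XZunif} Y. Xu and H. Zhang, Uniform convergence of deep neural networks with Lipschitz continuous activation functions and variable widths, arXiv:2306.01692.

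\end{thebibliography}
}

\end{document}
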